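\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Traj}{\mathcal{S}}
\newcommand{\pobs}{p_{\mathrm{obs}}}
\DeclareMathOperator{\Id}{Id}

\title{The Exact Natural Gradient in Trajectory Space\\
is a Hierarchy of Extended Kalman Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ollivier proved that the extended Kalman filter, with a special process
noise, coincides with an online natural gradient descent over the
trajectories of a dynamical system. That descent takes its steps in a
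prescribed chart and reuses Fisher matrices computed at outdated
estimates. It therefore lacks the invariance that motivates the natural
gradient.

We extend the correspondence to the \emph{exact} natural gradient, which
uses no chart and re-evaluates the Fisher metric of the whole past
whenever the estimate moves. For any process noise, it obeys an infinite
hierarchy of Kalman-type equations. Truncation at level $r$ gives a
recursive filter with constant cost per step, and $r=2$ is exactly the
extended Kalman filter.

Suppose that the linearized filter is stable and the noise has small
size $\eps$. There is an explicit exponent $p$, infinite in the absence
of fading memory, such that the filter of order $r<p+1$ stays within
$O(\eps^{\min(r,p)})$ of the exact natural gradient at all times, with an
extra logarithm if $r=p$. This bound is sharp, including the logarithm.
\end{abstract}

\paragraph{Overview.}
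A nonlinear filter tracks the hidden state of a system
\begin{equation}\label{eq:system}
x_t=f_t(x_{t-1},w_t),
\end{equation}
driven by a noise $w_t$, from measurements $y_t$ with mean $h_t(x_t)$.
One may regard the entire trajectory as an unknown statistical parameter
and learn it by Amari's natural gradient \cite{Ama98}. Ollivier
\cite{Oll19} proved that this reproduces the extended Kalman filter,
provided three choices are made. The process noise of the filter is
proportional to its own covariance (fading memory). The step at time $t$
is a straight line in the chart given by the state at time $t$. Finally,
the Fisher information of each observation is computed once, and is not
corrected when the estimate later moves.

The last two choices make the descent depend on coordinates. So the
theorem leaves open how the filter is related to the invariant natural
gradient. It also leaves open whether the latter can be followed online:
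as noted in \cite{Oll19}, evaluating the true Fisher metric requires a
pass over the whole past. We drop all three choices and answer both
questions.
\begin{itemize}
\item The exact natural gradient satisfies a hierarchy of equations for
tensors of orders $1,2,3,\dots$, starting with the state and its
covariance. For each $r\geq2$, Taylor expansion in the innovation closes
the first $r$ levels into a recursive filter. For $r=2$ this is the
extended Kalman filter, with any process noise and any smooth dynamics
(Theorem~\ref{thm:exact}). Ollivier's theorem is the case of $r=2$ and
pure fading memory.
\item With small noise and a stable linearization, the truncation errors
do not accumulate. The filter of order $r$ follows the exact natural
gradient within $O(\eps^r)$ forever, unless memory fades too fast, in
which case the exponent saturates at an explicit value $p$
(Theorem~\ref{thm:uniform}).
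\item These rates cannot be improved (Theorem~\ref{thm:sharp}).
\end{itemize}
Some remainder is unavoidable, since the extended Kalman filter depends on
the state coordinates and the exact natural gradient does not.

\paragraph{Example: the filter of order three in dimension one.}
Take $x_t=f(x_{t-1})+\mathcal N(0,Q)$ and $y_t=x_t+\mathcal N(0,R)$,
without fading memory. Besides the estimate $s$ and the variance $P$, the
filter stores one more number $S$, initially $0$. With $f',f''$ evaluated
at $s$, it predicts
\[
s^-=f(s),\qquad P^-=f'^2P+Q,\qquad S^-=f'^3S+2f'^2f''P^2 .
\]
It then sets $N=R/(R+P^-)$ and $g=(y_t-s^-)/R$, and updates
\[
s\gets s^-+NP^-g+\tfrac12N^3S^-g^2,\qquad
P\gets NP^-+N^3S^-g,\qquad S\gets N^3S^- .
\]
Deleting the terms in $S^-$ leaves the extended Kalman filter. Under our
hypotheses, keeping them improves the bound on the distance to the exact
natural gradient from $O(\eps^2)$ to $O(\eps^3)$, uniformly in time.

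\paragraph{Does the correspondence now imply that the filter converges?}
Locally, yes. The initial error is forgotten exponentially fast. For a
deterministic system without fading memory, the error also matches the
Cram\'er--Rao bound to leading order (Corollary~\ref{cor:conv}). No lower
bound on the covariance is needed. This matters for hyperbolic dynamics
without process noise, where the covariance becomes singular in the limit
\cite{BGA17}. All our estimates are for small noise and discrete time; we
make no claim of global convergence.

\paragraph{Related work.}
Our starting point is \cite{Oll19}, which followed the static case
\cite{Oll18}. A different line of work obtains Kalman updates from natural
gradients on the family of Gaussian posteriors \cite{JCM24,LCS26}, rather
than on trajectories. Darling \cite{Dar98} and Ge, van Goor and Mahony
\cite{GGM25} make Kalman-type filters intrinsic by means of a connection on
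the state space.

The idea of measuring invariance by the order of approximation to the
natural gradient flow is taken from Song, Song and Ermon \cite{SSE18}.
Their integrators evaluate the Fisher matrix afresh at each step, and are
analyzed for small step sizes on a bounded interval. Here the step size is
fixed, the horizon is unbounded, and the past is never revisited.

The closest construction to ours is that of Breiten, Ramme and Schr\"oder
\cite{BRS26}. They truncate a hierarchy for the derivatives of the value
function of the minimum-energy observer, find the extended Kalman filter
at the lowest level, and report numerical evidence of local convergence.
Kurisaki \cite{Kur26} derives finite recursions for small-noise expansions
of the Bayes filter; a proof of long-time accuracy for filters of that type
is left open in \cite{KT26}. Both hierarchies approximate other estimators
than ours, and our theorems do not apply to them.

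Several ingredients are borrowed. Switching an observation on gradually
is standard in ensemble filtering \cite{BR10}. The link between the Riccati
equation along a trajectory and the Cram\'er--Rao bound is in
\cite{Tay79}. Our tensors are iterated scalar products of gradients,
similar in form to those of \cite{NP10}. Small-noise efficiency and local
convergence of the extended Kalman filter are classical under other
hypotheses \cite{Pic91,SG95,RGYU99}. What is new here is the hierarchy for
the natural gradient and its sharp, time-uniform truncation error.

\paragraph*{Notation conventions.}
Known inputs are absorbed in the time index of $f_t$ and $h_t$. States
along a trajectory are written $x_t$, and filter estimates $s_t$. Repeated
indices $a,b,c,d$ are summed. The letter $I$ denotes a word of state
indices, and $Ib$ is that word followed by $b$. \emph{Level} $k$ of an
array $Z=(Z^I)$ is the tensor $Z^{(k)}=(Z^I)_{|I|=k}$. We write $|\cdot|$
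for Euclidean norms and $\|\cdot\|$ for operator norms. For a sequence of
matrices, $A_{t:l}=A_t\cdots A_{l+1}$ and $A_{t:t}=\Id$.

\section{Exact Natural Gradient Descent}

In \eqref{eq:system}, $x_t\in\R^n$, and $w_t\in\R^m$ is modeled as a
standard Gaussian; $m=0$ is allowed. The observation follows an
exponential family $\pobs(y\,|\,h_t(x_t))$. We identify $y$ with its
sufficient statistic, which has mean $h_t(x)$ and invertible covariance
$R_t(x)$. All maps are smooth. Put
\[
F_t=\frac{\partial f_t}{\partial x},\quad
B_t=\frac{\partial f_t}{\partial w},\quad
H_t=\frac{\partial h_t}{\partial x},\quad
L_t=H_t^\top R_t^{-1},\quad j_t=L_tH_t .
\]
The gradient of the log-likelihood with respect to $x$ is the column
vector
\begin{equation}\label{eq:score}
g=L_t(x)\,(y-h_t(x)),
\end{equation}
and $j_t(x)$ is the Fisher matrix of one observation (see
\cite[Appendix~A]{Oll19}). Formula \eqref{eq:score} makes sense for every
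vector $y$.

A \emph{trajectory} up to time $t$ is a point $\theta=(x_0,w_1,\dots,w_t)$
of $\Traj_t=\R^n\times(\R^m)^t$. The states $x_l$, $l\leq t$, are functions
on $\Traj_t$ through \eqref{eq:system}. So are $F_l,B_l$, evaluated at
$(x_{l-1},w_l)$, and $H_l,L_l,j_l$, evaluated at $x_l$. Objects on
$\Traj_{t-1}$ are extended to the product $\Traj_t=\Traj_{t-1}\times\R^m$
in the obvious way.

Fix an initial estimate $s_0$ and a smooth field $\Pi_0(x)$ of positive
definite matrices, for instance a constant prior covariance. Fix also
fading factors $\lambda_t\in[1,\lambda]$. These are the numbers
$1+\alpha_t$ of \cite{Oll19}; the case $\lambda=1$ means no fading.

\begin{defi}[Exact natural gradient]\label{def:ng}
Define Riemannian metrics on the trajectory spaces by
$J_0=\dd x_0^\top\Pi_0(x_0)^{-1}\dd x_0$ and
\begin{equation}\label{eq:metric}
J_{t,\tau}=\lambda_t^{-1}J_{t-1}+\dd w_t^\top\dd w_t
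+\tau\,\dd x_t^\top j_t(x_t)\,\dd x_t\quad(0\leq\tau\leq1),
\qquad J_t=J_{t,1}.
\end{equation}
The \emph{exact natural gradient} starts from $\theta_0=s_0$. Given
$\theta_{t-1}$ and $y_t$, it solves
\begin{equation}\label{eq:flow}
\frac{\dd\theta}{\dd\tau}
=J_{t,\tau}(\theta)^{-1}\,\dd\ln\pobs\bigl(y_t\,|\,h_t(x_t(\theta))\bigr),
\qquad\theta(0)=(\theta_{t-1},0),
\end{equation}
and sets $\theta_t=\theta(1)$. Its state estimate is $x_t(\theta_t)$.
\end{defi}

The metric \eqref{eq:metric} is the discounted Fisher information of the
observations, plus the prior information on $x_0$ and on the noise. As
$\tau$ grows, the new observation goes from weight $0$ to weight $1$.
Every term is evaluated at the current point $\theta(\tau)$. Equation
\eqref{eq:flow} involves only a metric and a function, so it is unaffected
by changes of coordinates.

We describe this algorithm through the gradients of the components of the
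current state, $X^a_{t,\tau}=J_{t,\tau}^{-1}\dd x_t^a$. These are vector
fields on $\Traj_t$, and they act on functions by differentiation.

\begin{defi}[Tensors of a trajectory]
Define functions on $\Traj_t$ by
\[
T^a_{t,\tau}=x_t^a,\qquad T^{Ib}_{t,\tau}=X^b_{t,\tau}\,T^I_{t,\tau}.
\]
We omit $\tau$ when it equals $1$, and use $J_0$ when $t=0$.
\end{defi}

Level two is the symmetric positive semidefinite matrix
$\Pi_{t,\tau}=\dd x_t\,J_{t,\tau}^{-1}\,\dd x_t^\top$. Level $k+1$
measures how level $k$ changes when the trajectory is revised.

\section{Kalman Filtering of Any Order}

\begin{defi}[Extended Kalman filter]\label{def:ekf}
Starting from $s_0$ and $P_0=\Pi_0(s_0)$, set
\begin{align*}
s^-&=f_t(s_{t-1},0), & P^-&=\lambda_tFP_{t-1}F^\top+BB^\top,\\
s_t&=s^-+K\,(y_t-h_t(s^-)), & P_t&=(\Id-KH)P^-,
\end{align*}
where $K=P^-H^\top(HP^-H^\top+R)^{-1}$. Here $F,B$ are $F_t,B_t$ at
$(s_{t-1},0)$, and $H,R$ are $H_t,R_t$ at $s^-$.
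\end{defi}

Any process noise covariance $Q_t$, singular or not, is obtained by taking
$\lambda_t=1$ and adding $Q_t^{1/2}w$ to the dynamics. The filter of
\cite{Oll19} is the case $m=0$. The identity
$(\Id+P^-j)P^-H^\top=P^-L\,(HP^-H^\top+R)$ gives the familiar form
\begin{equation}\label{eq:info}
P_t=(\Id+P^-j)^{-1}P^-,\qquad K=P_tL .
\end{equation}

The filter of order $r$ stores an array $Z=(Z^I)_{1\leq|I|\leq r}$. Its
coefficients are generated by the formal derivations
\[
D^b=\sum_IZ^{Ib}\,\frac{\partial}{\partial Z^I},
\]
which send a function of the first $k$ levels to a function of the first
$k+1$ levels. Define $W_t(Z,w)$ and $V_t(Z)$ recursively by
\begin{align}
W_t^a&=f_t^a(Z^{(1)},w), &
W_t^{Ib}&=\lambda_tF^b_c\,D^cW_t^I+B^b_c\,\frac{\partial W_t^I}{\partial w^c},
\label{eq:W}\\
V_t^a&=0, &
V_t^{Ib}&=D^bV_t^I-Z^{Ic}\,j_{cd}\,Z^{db},\label{eq:V}
\end{align}
where $F,B$ are $F_t,B_t$ at $(Z^{(1)},w)$ and $j=j_t(Z^{(1)})$. Level $k$
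of $W_t$ and of $V_t$ involves only the first $k$ levels of $Z$.

\begin{defi}[Kalman filter of order $r$]\label{def:order}
Let $r\geq2$. Given an array $Z^-$ and a vector $E$, let
$U_{t,\tau}(Z^-,E)$ be the solution at time $\tau$, started at $Z^-$, of
\begin{equation}\label{eq:trunc}
\frac{\dd Z^I}{\dd\tau}=
\begin{cases}V_t^I(Z)+Z^{Ib}g_b&\text{if }|I|<r,\\
V_t^I(Z)&\text{if }|I|=r,\end{cases}
\end{equation}
where $g$ is \eqref{eq:score} at $x=Z^{(1)}$ and $y=h_t(Z^{-(1)})+E$. Put
\begin{equation}\label{eq:Psi}
\begin{split}
G_t^{k,i}(Z)&=\frac1{i!}\,\partial_E^iU_{t,1}^{(k)}\bigl(W_t(Z,0),0\bigr),\\
\Psi_t^{(k)}(Z,y)&=\sum_{i=0}^{r-k}G_t^{k,i}(Z)\,
\bigl(y-h_t(f_t(Z^{(1)},0))\bigr)^{\otimes i}.
\end{split}
\end{equation}
The \emph{filter of order $r$} is the recursion $Z_t=\Psi_t(Z_{t-1},y_t)$,
where $Z_0$ consists of the first $r$ levels of $T_0(s_0)$. Its state
estimate is $s_t=Z_t^{(1)}$.
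\end{defi}

For $E=0$, level one of \eqref{eq:trunc} is constant, level two equals
$(\Id+\tau Z^{-(2)}j)^{-1}Z^{-(2)}$, and each higher level solves a linear
equation given the lower ones. Thus $\Psi_t(Z,y)$ is defined for all $y$
as soon as this inverse exists for $0\leq\tau\leq1$. This is so when
$Z^{(2)}$ is positive semidefinite, or close to it. The filter stores
$n+n^2+\dots+n^r$ numbers, and a step uses only derivatives of the model
at the current estimate and prediction.

\section{Statement of the Results}

From now on $r\geq2$ is fixed, and $T_t$ stands for its first $r$ levels
when it is compared with $Z_t$. The first result assumes only smoothness.

\begin{thm}[Kalman filters as truncations of the natural gradient]
\label{thm:exact}
Let $\theta\in\Traj_{t-1}$. For small $E$, let $\theta^E\in\Traj_t$ be the
result of one exact natural gradient step from $\theta$ with observation
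$y=h_t(x_t(\theta,0))+E$. Then, for $1\leq k\leq r$, the Taylor polynomial
of degree $r-k$ of $E\mapsto T_t^{(k)}(\theta^E)$ at $0$ is exactly
$\Psi_t^{(k)}(T_{t-1}(\theta),y)$.

The filter of order $2$ is the extended Kalman filter: $Z_t=(s_t,P_t)$ for
every $t$ and every sequence of observations.
\end{thm}

To recover the theorem of \cite{Oll19}, take $m=0$ and invertible dynamics.
Then $x_t$ is a chart of $\Traj_t$, in which $J_t$ has matrix $\Pi_t^{-1}$.
To first order in $E$, equation \eqref{eq:flow} says that the displacement
$\delta\theta$ satisfies
$\frac{\dd}{\dd\tau}(J_{t,\tau}\,\delta\theta)=\dd x_t^\top L_tE$. So the
truncation with $r=2$ takes the step $J_t^{-1}\dd\ln\pobs$ in the chart
$x_t$ and carries the matrix $J_t$ unchanged to the new point. This is
Ollivier's online natural gradient. His Fisher estimate is $\eta_tJ_t$,
where $1/\eta_t=1/(\lambda_t\eta_{t-1})+1$.

To compare the two algorithms over long times we need stability. Along a
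trajectory, put
\[
A_t=(\Id-\Pi_tj_t)F_t .
\]
By Lemma~\ref{lem:fields} below, $\Pi_t$ and $A_t$ are the covariance and
the error propagation matrix of the \emph{linear} Kalman filter for the
system linearized along that trajectory. They do not depend on the
observations.

\begin{defi}[Stable and regular models]\label{def:stable}
Let $M\geq1$ and $0<\kappa<1$. A trajectory is \emph{stable} if
\[
\|\Pi_t\|\leq M,\qquad\|A_{t:l}\|\leq M\kappa^{t-l}\qquad(0\leq l\leq t).
\]
The model is \emph{regular} on a region if $\Pi_0,F_t,B_t,H_t,L_t$ and their
derivatives of each order are bounded there, uniformly in $t$.
\end{defi}

Appendix~\ref{sec:linear} derives stability from uniform observability
together with either controllability or hyperbolicity.

Let $\theta^*=(x_0^*,w_1^*,w_2^*,\dots)$ be the true trajectory; a star
denotes evaluation at $\theta^*$. The observation noise is
$v_t=y_t-h_t(x_t^*)$, and we set
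\[
\eps_0=|s_0-x_0^*|,\qquad\eps_t=|w_t^*|+|v_t|\quad(t\geq1).
\]
No assumption is made on the law of the noise. Finally, define
\[
p=\begin{cases}\dfrac{\ln(1/\kappa)}{\ln(\lambda\kappa)}&\text{if }\lambda\kappa>1,\\[2mm]
\infty&\text{if }\lambda\kappa\leq1,\end{cases}
\qquad
\Omega_r(\eps)=\begin{cases}\eps^r&\text{if }r<p,\\
\eps^r\ln(1/\eps)&\text{if }r=p,\\
\eps^p&\text{if }r>p.\end{cases}
\]

\begin{thm}[The correspondence holds uniformly in time]\label{thm:uniform}
Let $2\leq r<p+1$. Assume one of the following.
\begin{itemize}
\item[(a)] The trajectory $\theta^*$ is stable, $\lambda\kappa<1$, and the
model is regular within a fixed distance of the points $x_t^*$ and $w_t^*$.
\item[(b)] All trajectories are stable with the same $M$ and $\kappa$, and
the model is regular everywhere.
\end{itemize}
Then there are $c,C>0$ such that, whenever
$\max_{l\leq t}\eps_l\leq\eps\leq c$, the exact natural gradient and the
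filter of order $r$ are both defined up to time $t$, and
\[
|x_t(\theta_t)-x_t^*|\leq C\eps,\qquad
|s_t-x_t(\theta_t)|\leq C\,\Omega_r(\eps).
\]
More generally,
$|Z_t^{(k)}-T_t^{(k)}(\theta_t)|\leq C\eps^{1-k}\,\Omega_r(\eps)$ for
$1\leq k\leq r$. The constants depend only on $r,\lambda,\kappa,M$, the
dimensions and the regularity assumption. In particular they do not depend
on $t$.
\end{thm}

\begin{thm}[Sharpness]\label{thm:sharp}
Let $r\geq2$, $\lambda\geq1$ and $0<\kappa<1$, with $p>1$. There is a scalar
model satisfying (b), with $m=0$, invertible dynamics and Gaussian
observations, and a constant $c>0$ with the following property. For every
small $\eps>0$ there are a time $t$ and observations such that
$\max_{l\leq t}\eps_l\leq\eps$ and $|s_t-x_t(\theta_t)|\geq c\,\Omega_r(\eps)$.
\end{thm}

Without fading memory, $p=\infty$ and every order of accuracy is reached.
For the extended Kalman filter, Theorem~\ref{thm:uniform} applies when
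$\lambda\kappa^2<1$, and the worst-case distance is quadratic exactly when
$\lambda^2\kappa^3<1$.

Here is the intuition for $p$. A new observation moves the state $i$ steps
in the past by about $\eps(\lambda\kappa)^i$, and that state influences the
present gain with weight $(\lambda\kappa^2)^i$. If $\lambda\kappa>1$, the
displacement reaches size one at $i=\ln(1/\eps)/\ln(\lambda\kappa)$. Taylor
expansions do not capture what happens beyond this lag, and the effect on
the estimate is $\eps(\lambda\kappa^2)^i=\eps^p$.

\begin{cor}[Invariance, convergence, efficiency]\label{cor:conv}
Under the hypotheses of Theorem~\ref{thm:uniform}, and for small enough
$\eps$, the following hold uniformly in $t$.
\begin{itemize}
\item[(i)] Let $\varphi_t$ be diffeomorphisms of $\R^n$ such that the
derivatives of $\varphi_t$ and $\varphi_t^{-1}$ of each positive order are
uniformly bounded. Let $\tilde s_t$ be the estimate of order $r$ computed
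after expressing the model, $s_0$ and $J_0$ in the coordinates
$\varphi_t(x_t)$. Then $|\tilde s_t-\varphi_t(s_t)|\leq C\,\Omega_r(\eps)$.
\item[(ii)] For any fixed $\kappa'\in(\kappa,1)$, we have
$|s_t-x_t^*|\leq C\sum_{l=0}^t(\kappa')^{t-l}\eps_l$.
\item[(iii)] If $\lambda=1$ and $m=0$, then $|s_t-x_t^*-z_t|\leq C\eps^2$,
where $z_0=s_0-x_0^*$ and $z_t=A_t^*z_{t-1}+\Pi_t^*L_t^*v_t$. If $z_0$ and
the $v_l$ are independent and centered, with covariances
$\varsigma^2\Pi_0^*$ and $\varsigma^2R_l^*$, then $z_t$ has covariance
$\varsigma^2\Pi_t^*$.
\end{itemize}
\end{cor}

In (iii), suppose that $\Pi_0$ and $R$ are constant and the noise is
Gaussian. The Fisher information of $(s_0,y_1,\dots,y_t)$ is then
$\varsigma^{-2}J_t$, so $\varsigma^2\Pi_t^*$ is the Cram\'er--Rao bound for
$x_t$. By a union bound, one can take
$\eps=C\varsigma\sqrt{\ln(2(t+1)/\delta)}$ with probability at least
$1-\delta$. This covers horizons exponentially long in $\varsigma^{-2}$.

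\section{Proof of Theorem~\ref{thm:exact}}

We first show that the tensors of the natural gradient satisfy
\eqref{eq:W} and the untruncated form of \eqref{eq:trunc}. We then compute
the leading coefficients of the filter, and bound the error of one step.

We use some elementary facts. For positive semidefinite $P^-$ and $j$, the
matrices $N_\tau=(\Id+\tau P^-j)^{-1}$ and $P_\tau=N_\tau P^-$ exist for
$\tau\geq0$, and
\begin{equation}\label{eq:ric}
\dot P_\tau=-P_\tau jP_\tau,\quad\dot N_\tau=-P_\tau jN_\tau,\quad
N_\tau=\Id-\tau P_\tau j,\quad0\preceq P_\tau\preceq P^-.
\end{equation}
Here and below, a dot is a derivative in $\tau$. For a constant vector $u$,
differentiation shows that
\begin{equation}\label{eq:lin}
\dot e=P_\tau(u-je)\quad\text{has solution}\quad
e(\tau)=N_\tau e(0)+\tau P_\tau u .
\end{equation}

\subsection{The Hierarchy Satisfied by the Natural Gradient}

We view $X_{t,\tau}$ as a column of $n$ vector fields, and
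$\partial_{w_t}$ as a column of $m$ vector fields.

\begin{lem}\label{lem:fields}
Put $N_{t,\tau}=(\Id+\tau\Pi_{t,0}j_t)^{-1}$ and $N_t=N_{t,1}$. Then
\begin{gather}
\Pi_{t,0}=\lambda_tF_t\Pi_{t-1}F_t^\top+B_tB_t^\top,\qquad
\Pi_{t,\tau}=N_{t,\tau}\Pi_{t,0},\qquad A_t=N_tF_t,\label{eq:Pi}\\
X_{t,\tau}=N_{t,\tau}\bigl(\lambda_tF_tX_{t-1}+B_t\partial_{w_t}\bigr),\qquad
\partial_\tau X_{t,\tau}=-\Pi_{t,\tau}j_tX_{t,\tau},\label{eq:X}\\
\Pi_t=\lambda_tA_t\Pi_{t-1}A_t^\top+N_tB_tB_t^\top N_t^\top+\Pi_tj_t\Pi_t.
\label{eq:joseph}
\end{gather}
\end{lem}

\begin{proof}
The metric $J_{t,0}$ is the product of $\lambda_t^{-1}J_{t-1}$ and a
Euclidean metric, and $\dd x_t=F_t\,\dd x_{t-1}+B_t\,\dd w_t$. This gives the
first formula of \eqref{eq:X} at $\tau=0$. Applying these fields to $x_t$
gives $\Pi_{t,0}$.

Differentiating $J_{t,\tau}X^b_{t,\tau}=\dd x_t^b$ in $\tau$ gives
$J_{t,\tau}\,\partial_\tau X^b_{t,\tau}=-\dd x_t^c\,(j_t)_{cd}\,\Pi_{t,\tau}^{db}$.
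This is the second formula of \eqref{eq:X}. Applied to $x_t$, it yields
$\partial_\tau\Pi_{t,\tau}=-\Pi_{t,\tau}j_t\Pi_{t,\tau}$. The rest of
\eqref{eq:Pi} and \eqref{eq:X} follows from \eqref{eq:ric} and uniqueness
for differential equations. Finally,
$N_t\Pi_{t,0}N_t^\top=\Pi_t(\Id-j_t\Pi_t)$ is \eqref{eq:joseph}.
\end{proof}

\begin{prop}[Exact hierarchy]\label{prop:hier}
For every word $I$, we have the identities between functions on $\Traj_t$
\[
T^I_{t,0}=W_t^I(T_{t-1},w_t),\qquad
\partial_\tau T^I_{t,\tau}=V_t^I(T_{t,\tau}).
\]
Along a solution of \eqref{eq:flow}, with $g$ given by \eqref{eq:score} at
$x=x_t(\theta(\tau))$ and $y=y_t$,
\begin{equation}\label{eq:hier}
\frac{\dd}{\dd\tau}\,T^I_{t,\tau}(\theta(\tau))
=V_t^I(T_{t,\tau})+T^{Ib}_{t,\tau}\,g_b .
\end{equation}
\end{prop}

\begin{proof}
The first two identities are clear for $|I|=1$. The chain rule gives
$X^b(\phi(T))=(D^b\phi)(T)$ for every smooth $\phi$. Apply the field
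$X^b_{t,0}$ from \eqref{eq:X} to $W_t^I(T_{t-1},w_t)$. The result is
$W_t^{Ib}(T_{t-1},w_t)$ by \eqref{eq:W}, so the first identity follows by
induction. Similarly,
\[
\partial_\tau T^{Ib}=X^b(\partial_\tau T^I)+(\partial_\tau X^b)T^I
=(D^bV_t^I)(T)-T^{Ic}(j_t)_{cd}T^{db}=V_t^{Ib}(T).
\]
Equation \eqref{eq:flow} reads $\dot\theta=g_bX^b_{t,\tau}$, which gives
\eqref{eq:hier}.
\end{proof}

Define $\Gamma_t(Z,w)=U_{t,1}(W_t(Z,w),0)$. Its level $k$ involves only $w$
and the first $k$ levels of $Z$, and $G_t^{k,0}=\Gamma_t^{(k)}(\cdot,0)$. At
a fixed trajectory, Proposition~\ref{prop:hier} gives
\begin{equation}\label{eq:fixed}
T_{t,\tau}=U_{t,\tau}\bigl(W_t(T_{t-1},w_t),0\bigr),\qquad
T_t=\Gamma_t(T_{t-1},w_t).
\end{equation}

\subsection{The Coefficients of the Filter}

\begin{lem}\label{lem:coef}
The coefficient $G_t^{k,i}(Z)$ involves only the first $k+i$ levels of $Z$.

Suppose that $Z^{(2)}$ is symmetric positive semidefinite. Evaluate $F,B$ at
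$(Z^{(1)},w)$ and $L,j$ at $f_t(Z^{(1)},w)$. Put
$P^-=\lambda_tFZ^{(2)}F^\top+BB^\top$ and $N=(\Id+P^-j)^{-1}$. Then
\begin{equation}\label{eq:diag}
\Gamma_t^{(1)}=f_t(Z^{(1)},w),\quad\Gamma_t^{(2)}=NP^-,\quad
\frac{\partial\Gamma_t^{(k)}}{\partial Z^{(k)}}
=\lambda_t^{k-1}(NF)^{\otimes k}\quad(k\geq2).
\end{equation}
Moreover, taking $w=0$, we have $G_t^{1,1}=NP^-L$.
\end{lem}

\begin{proof}
Expand the solution of \eqref{eq:trunc} in powers of $E$, and give weight
$k+i$ to the coefficient of degree $i$ in level $k$. The vector $g$ vanishes
at $E=0$, and $V_t^{(k)}$ involves only the first $k$ levels. Hence the
differential equation for a coefficient involves only coefficients of equal
or smaller weight. Its initial value is $W_t^{(k)}(Z,0)$ if $i=0$, and $0$
otherwise. This proves the first claim.

By \eqref{eq:W} and \eqref{eq:V}, $W_t^{(2)}=P^-$ and
$V_t^{(2)}=-Z^{(2)}jZ^{(2)}$. So at $E=0$ level one of the solution is
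constant and level two is the matrix $P_\tau$ of \eqref{eq:ric}. The
derivative $\zeta$ of level one with respect to $E$ solves
$\dot\zeta=P_\tau(L-j\zeta)$ with $\zeta(0)=0$. By \eqref{eq:lin},
$\zeta(1)=NP^-L$.

It remains to prove the last formula in \eqref{eq:diag}. Let $|I|=k\geq2$.
Level $k+1$ enters $D^bW_t^I$ only through
$\sum_{|I'|=k}Z^{I'b}\,\partial W_t^I/\partial Z^{I'}$. Induction from
$W_t^{(2)}=P^-$ therefore gives
$\partial W_t^{(k)}/\partial Z^{(k)}=\lambda_t^{k-1}F^{\otimes k}$.

The same induction applies to \eqref{eq:V}, whose last term acts on the new
index. It shows that, when level two equals the symmetric matrix $P_\tau$,
\[
\frac{\partial V_t^{(k)}}{\partial Z^{(k)}}
=-\sum_{i=1}^k\Id^{\otimes(i-1)}\otimes(P_\tau j)\otimes\Id^{\otimes(k-i)}
\qquad(k\geq2).
\]
By \eqref{eq:ric}, the fundamental solution of the linear equation with this
matrix is $N_\tau^{\otimes k}$. Composing the two derivatives gives
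\eqref{eq:diag}.
\end{proof}

\subsection{The Error of One Step}

Different levels are approximated with different accuracies, so we use the
weighted norm
\[
|Z|_\eps=\sum_{k=1}^r\eps^{k-r}\,|Z^{(k)}|\qquad(0<\eps\leq1).
\]

\begin{lem}\label{lem:step}
Let $\theta(\tau)$ solve \eqref{eq:flow} on $[0,1]$, starting from
$(\theta,0)$. Let $\eps\leq\omega$ be small. Suppose that
$E=y_t-h_t(x_t(\theta,0))$ is $O(\eps)$ and that
\[
T^{(k)}_{t,\tau}(\theta(\tau))-T^{(k)}_{t,\tau}(\theta(0))=O(\omega)
\qquad(1\leq k\leq r,\ 0\leq\tau\leq1).
\]
Then $|T_t(\theta(1))-\Psi_t(T_{t-1}(\theta),y_t)|_\eps=O(\omega)$. The
constants depend only on those in the hypotheses, and on bounds for
\eqref{eq:trunc} and its derivatives near the solution with $E=0$.
\end{lem}

\begin{proof}
Put $Y(\tau)=T_{t,\tau}(\theta(\tau))$, $Z(\tau)=U_{t,\tau}(Y(0),E)$ and
$\delta=Y-Z$. By \eqref{eq:fixed} and smooth dependence on $E$, we have
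$Z(\tau)=T_{t,\tau}(\theta(0))+O(\eps)$. Hence $\delta^{(r)}=O(\omega)$, and
$g=O(\eps)$ along $Z$.

Below level $r$, equations \eqref{eq:trunc} and \eqref{eq:hier} are the same.
Subtracting them gives
\[
|\dot\delta^{(k)}|\leq C\sum_{k'\leq k}|\delta^{(k')}|+C\eps\,|\delta^{(k+1)}|
\qquad(k<r).
\]
So $u=\sum_{k<r}\eps^{k-r}|\delta^{(k)}|$ satisfies
$u(\tau)\leq C\int_0^\tau(u+\omega)$, and $u=O(\omega)$ by Gronwall's lemma.
Thus $|\delta(1)|_\eps=O(\omega)$.

Finally, $Y(0)=W_t(T_{t-1}(\theta),0)$. By \eqref{eq:Psi} and Taylor's formula,
$Z^{(k)}(1)$ differs from $\Psi_t^{(k)}(T_{t-1}(\theta),y_t)$ by
$O(\eps^{r-k+1})$. This contributes $O(\eps)$ to the weighted norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $t$ and $\theta$. For $E=0$ the solution of \eqref{eq:flow} is constant.
So for small $E$ it exists on $[0,1]$ and is smooth in $E$.
Lemma~\ref{lem:step} applies with $\eps=\omega=|E|$ and gives
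\[
T_t^{(k)}(\theta^E)=\Psi_t^{(k)}(T_{t-1}(\theta),y)+O(|E|^{r-k+1}).
\]
The first term on the right is a polynomial of degree at most $r-k$ in $E$,
so it is the Taylor polynomial.

For $r=2$, Lemma~\ref{lem:coef} shows that $\Psi_t$ sends $(s,P)$, with
$P\succeq0$, to $(f_t(s,0)+NP^-LE,\ NP^-)$, where $E=y_t-h_t(f_t(s,0))$. By
\eqref{eq:info}, this is Definition~\ref{def:ekf}.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}

The exact natural gradient revises the whole past at each step, and when
$\lambda\kappa\geq1$ the remote past need not stay close to the truth. We
first bound the influence of the remote past on the tensors. We then show
that the natural gradient tracks the true state, which makes
Lemma~\ref{lem:step} applicable at all times. Last, we show that the filter
damps its truncation errors. In this section, constants never depend on $t$
or $\tau$.

\subsection{Uniform Bounds}

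Consider arrays $Z$ whose level two is symmetric positive semidefinite and
whose levels $2,\dots,r$ are bounded by a given constant. In case (a), we
always restrict states and noises to a small fixed distance from their true
values, so that the model is evaluated only where it is regular. We claim:
\begin{itemize}
\item[(U)] On a neighborhood of fixed size of these arrays and of $E=0$, the
maps $W_t$, $U_{t,\tau}$, $\Gamma_t$ and $G_t^{k,i}$ are defined. Their
derivatives of each positive order are bounded, and so are their components
of level at least two.
\end{itemize}
Indeed, above level one, $W_t$ and $V_t$ are polynomials in the levels
$2,\dots,r$. Their coefficients are bounded together with their
derivatives, by regularity. At $E=0$, level two of \eqref{eq:trunc} is
bounded by \eqref{eq:ric}. The higher levels are bounded in turn, since they
solve linear equations with bounded coefficients. The right side of
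\eqref{eq:trunc} has bounded derivatives within a fixed distance of this
solution. Gronwall's lemma, applied to the equation and to its variational
equations, gives (U).

We also need a standard perturbation estimate.

\begin{lem}\label{lem:pert}
In a normed space, suppose that $\|\mathcal A_{t:l}\|\leq Cq^{t-l}$ for
$l\leq t$, that $|e_0|\leq b_0$, and that
$|e_t-\mathcal A_te_{t-1}|\leq\delta|e_{t-1}|+b_t$. Then
$|e_t|\leq C\sum_{l=0}^t(q+C\delta)^{t-l}b_l$.
\end{lem}

\begin{proof}
By variation of constants, $|e_t|$ is at most
$u_t=Cq^tb_0+C\sum_{l=1}^tq^{t-l}(\delta|e_{l-1}|+b_l)$. Hence
$u_t\leq(q+C\delta)u_{t-1}+Cb_t$.
\end{proof}

For a trajectory $\theta$, put $d_0=|x_0-x_0^*|$ and
$d_l=|x_l-x_l^*|+|w_l-w_l^*|$ for $l\geq1$.

\begin{lem}\label{lem:open}
In case (a), there is $\rho>0$ such that all trajectories with
$\sup_ld_l\leq\rho$ are stable, with common constants $\tilde M$ and
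$\tilde\kappa<1/\lambda$.
\end{lem}

\begin{proof}
Put $\Delta_l=\Pi_l-\Pi_l^*$, so that $\Delta_0=O(\rho)$. As long as
$|\Delta_{l-1}|\leq\delta\leq1$, Taylor's formula for $\Gamma_l^{(2)}$ and
\eqref{eq:diag} give
\[
\Delta_l=\lambda_lA_l^*\Delta_{l-1}A_l^{*\top}+O(\delta|\Delta_{l-1}|+\rho).
\]
Products of the linear parts decay at rate $\lambda\kappa^2<1$. Fix a small
$\delta$. Lemma~\ref{lem:pert} gives $|\Delta_l|\leq C\rho$, which is at most
$\delta$ for small $\rho$. By induction this bound holds at all times. Thus
$A_l=A_l^*+O(\rho)$. Lemma~\ref{lem:pert}, started at any time, now gives
stability with $\tilde\kappa=\kappa+O(\rho)$.
\end{proof}

In case (a) we call these trajectories \emph{admissible}, and rename
$\tilde M,\tilde\kappa$ as $M,\kappa$; this keeps $p=\infty$. In case (b) all
trajectories are admissible.

If $\lambda\kappa>1$, set $\mu=\lambda\kappa$. Otherwise choose $\mu>1$ with
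$\kappa\mu^r<1$. Put $q_k=\kappa\mu^{k-1}$. Since $r<p+1$, we have
$q_1<\dots<q_r<1$. Along an admissible trajectory,
\begin{equation}\label{eq:prod}
\bigl\|(\lambda_t\cdots\lambda_{l+1})^{k-1}A_{t:l}^{\otimes k}\bigr\|
\leq M^kq_k^{\,t-l}\qquad(1\leq k\leq r).
\end{equation}
For the rest of this section, let
\[
\omega=\sum_{i\geq0}q_r^{\,i}\min(1,\eps\mu^i).
\]
Split the sum where $\eps\mu^i$ crosses $1$. This shows that $\omega$ is of
order $\eps$, $\eps\ln(1/\eps)$ or $\eps^{p-r+1}$, according as
$\kappa\mu^r$ is less than, equal to or greater than $1$. Hence
\begin{equation}\label{eq:omega}
\eps\leq\omega\leq C\eps^{1-r}\,\Omega_r(\eps),\qquad
\omega\to0\ \text{ as }\ \eps\to0 .
\end{equation}

\subsection{The Influence of the Remote Past}

\begin{lem}\label{lem:past}
For admissible $\theta\in\Traj_t$ and $2\leq k\leq r$, we have
$|T^{(k)}_{t,\tau}(\theta)|\leq C$ and
\[
|T^{(k)}_{t,\tau}(\theta)-T^{(k)}_{t,\tau}(\theta^*)|
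\leq C\sum_{l=0}^tq_k^{\,t-l}\min(1,d_l).
\]
\end{lem}

\begin{proof}
By \eqref{eq:fixed} and (U), it is enough to treat $\tau=1$. We use induction
on $k$. Write $\Delta_l^{(k)}=T_l^{(k)}(\theta)-T_l^{(k)}(\theta^*)$ and
$b_l=\min(1,d_{l-1})+\min(1,d_l)$. Regularity of $\Pi_0$ gives both claims at
time $0$.

Level two is bounded by stability, and $N_l=\Id-\Pi_lj_l$ is bounded too.
From $\Pi_l=N_l\Pi_{l,0}$ and $\Pi_l^*=\Pi_{l,0}^*N_l^{*\top}$ we get
\[
\Pi_l-\Pi_l^*=N_l\bigl(\Pi_{l,0}-\Pi_{l,0}^*
+\Pi_{l,0}(j_l^*-j_l)\Pi_{l,0}^*\bigr)N_l^{*\top}.
\]
With \eqref{eq:Pi}, this gives
$\Delta_l^{(2)}=\lambda_lA_l\Delta_{l-1}^{(2)}A_l^{*\top}+O(b_l)$. Both
trajectories are stable and $\lambda\kappa^2\leq q_2$, so iteration proves the
case $k=2$.

For $k\geq3$, the derivative in \eqref{eq:diag} does not depend on $Z^{(k)}$.
Therefore
\[
T_l^{(k)}=\lambda_l^{k-1}A_l^{\otimes k}\,T_{l-1}^{(k)}+\phi_l .
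\]
Here $A_l$ and $\phi_l$ are functions of $w_l$ and of the levels below $k$ of
$T_{l-1}$. They are bounded and Lipschitz, by (U) and the induction
hypothesis. So \eqref{eq:prod} shows that $T_l^{(k)}$ is bounded. Subtracting
the same recursion at $\theta^*$ gives
\[
\Delta_l^{(k)}=\lambda_l^{k-1}A_l^{\otimes k}\Delta_{l-1}^{(k)}
+O\Bigl(b_l+\sum_{2\leq k'<k}|\Delta_{l-1}^{(k')}|\Bigr).
\]
Iterate using \eqref{eq:prod}. Since $q_{k'}<q_k$, the convolution of the
sequences $(q_{k'}^{\,i})$ and $(q_k^{\,i})$ is $O(q_k^{\,i})$. This proves the
bound for level $k$.
\end{proof}

\subsection{The Natural Gradient Tracks the True State}

Let $\theta_t(\tau)$ be the solution of \eqref{eq:flow} at step $t$. Put
$e_t(\tau)=x_t(\theta_t(\tau))-x_t^*$ and $e_0(1)=s_0-x_0^*$.

\begin{prop}\label{prop:track}
For small $\eps$, the exact natural gradient is defined and admissible as long
as the noise is at most $\eps$. Moreover $|e_t(\tau)|\leq C\eps$, and
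\begin{equation}\label{eq:near}
|T^{(k)}_{t,\tau'}(\theta_t(\tau))-T^{(k)}_{t,\tau'}(\theta^*)|\leq C\omega
\qquad(2\leq k\leq r,\ \ \tau,\tau'\in[0,1]).
\end{equation}
\end{prop}

\begin{proof}
Let $\Lambda\geq2$ be a constant to be chosen; the other constants in this
proof do not depend on it. Consider an instant $(t,\tau)$ up to which the
algorithm is defined, admissible, and satisfies $|e|\leq\Lambda\eps\leq1$. Up
to that instant, $|g|\leq C\Lambda\eps$.

If $\phi$ is a function on $\Traj_l$ and $t'>l$, iterating \eqref{eq:X} gives
\[
X_{t',\tau'}\,\phi
=(\lambda_{t'}\cdots\lambda_{l+1})\,N_{t',\tau'}F_{t'}A_{t'-1:l}\,X_l\phi .
\]
The matrices $X_{l,\tau'}x_l=\Pi_{l,\tau'}$ and
$X_{l,\tau'}w_l=N_{l,\tau'}B_l$ are bounded. Since $\dot\theta=g_bX^b$, the
quantities $x_l$ and $w_l$ move by at most $C\Lambda\eps(\lambda\kappa)^{t'-l}$
during step $t'\geq l$. When they are first introduced,
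$d_l\leq(\Lambda+1)\eps$. So the current trajectory satisfies
\begin{equation}\label{eq:drift}
d_l\leq C\Lambda\eps\sum_{i=0}^{t-l}(\lambda\kappa)^i
\leq C'\Lambda\eps\,\mu^{t-l}\qquad(0\leq l\leq t).
\end{equation}
Lemma~\ref{lem:past} now gives \eqref{eq:near} with right side
$C\Lambda\omega$.

We have $\dot e_t=\Pi_{t,\tau}g$. Linearizing at $\theta^*$, and using this
bound for $k=2$, we obtain
\begin{align*}
e_t(0)&=F_t^*e_{t-1}(1)-B_t^*w_t^*+O(\Lambda^2\eps^2),\\
\dot e_t&=\Pi^*_{t,\tau}(L_t^*v_t-j_t^*e_t)+O(\Lambda^2\eps\omega).
\end{align*}
By \eqref{eq:lin} and Gronwall's lemma,
\[
e_t(\tau)=N_{t,\tau}^*F_t^*\,e_{t-1}(1)+O(\eps+\Lambda^2\eps\omega).
\]
The same holds at all earlier steps, and $N^*_{l,1}F_l^*=A_l^*$. Stability
gives $|e_t(\tau)|\leq C_1\eps\,(1+\Lambda^2\omega)$ for some $C_1\geq1$.

Take $\Lambda=4C_1$, and then $\eps$ so small that $\Lambda^2\omega\leq1$. We
get $|e_t(\tau)|\leq\Lambda\eps/2$. In case (a), the first bound in
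\eqref{eq:drift} is at most $\rho/2$ for small $\eps$, because
$\lambda\kappa<1$. These improved bounds also hold at the start of the next
step, since the estimate of $e_{t+1}(0)$ uses only earlier instants. During a
step, \eqref{eq:drift} keeps the solution in a compact subset of $\Traj_t$. By
continuity, the solution therefore extends through every step without
violating the assumed bounds.
\end{proof}

\subsection{The Truncation Errors Do Not Accumulate}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Proposition~\ref{prop:track} gives the first estimate of the theorem. Applying
\eqref{eq:near} to both $\theta_t(\tau)$ and $\theta_t(0)$, we see that it also
gives the hypotheses of Lemma~\ref{lem:step}. The constants of that lemma are
uniform, by (U) and Lemma~\ref{lem:past}. Hence
\begin{equation}\label{eq:consist}
|T_t(\theta_t)-\Psi_t(T_{t-1}(\theta_{t-1}),y_t)|_\eps\leq C\omega .
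\end{equation}

Put $\delta_l=Z_l-T_l(\theta_l)$, so that $\delta_0=0$. Let $\sigma\in(0,1)$ be
a small constant to be chosen; the constants below do not depend on it. Take
$\eps$ so small that $\eps\leq\sigma^2$ and $\omega\leq\sigma$, and set
$\eps'=\eps/\sigma\leq\sigma$. We use the norm $|\cdot|_{\eps'}$, which is at
most $|\cdot|_\eps$.

Assume inductively that $|\delta_l|_{\eps'}\leq\sigma$ for $l<t$. Then
$|\delta_l^{(1)}|\leq\eps$, and $|\delta_l^{(k)}|\leq\sigma$ for all $k$. Let $Z$
lie on the segment from $T_{t-1}(\theta_{t-1})$ to $Z_{t-1}$. By
Proposition~\ref{prop:track}, level one of $Z$ is within $C\eps$ of
$x_{t-1}^*$, and its other levels are within $C\sigma$ of those of
$T_{t-1}(\theta^*)$. For small $\sigma$, (U) applies on this segment; in
particular $Z_t$ is defined. The innovation $E=y_t-h_t(f_t(Z^{(1)},0))$ is
$O(\eps)$, and depends only on level one of $Z$.

We estimate the blocks $\partial\Psi_t^{(k)}/\partial Z^{(k')}$ on the segment
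by means of Lemma~\ref{lem:coef}. In the norm $|\cdot|_{\eps'}$, such a block
is multiplied by $(\eps')^{k-k'}$.
\begin{itemize}
\item If $k'<k$, the block is $O(1)$, so its weighted norm is $O(\sigma)$.
\item If $k'>k$, only the terms of \eqref{eq:Psi} with $i\geq k'-k$
contribute. The block is $O(\eps^{k'-k})$, so its weighted norm is again
$O(\sigma)$.
\item If $k'=k\geq2$, the terms with $i\geq1$ contribute $O(\eps)$. By
\eqref{eq:diag} at $(T_{t-1}(\theta^*),w_t^*)$, the block is
$\lambda_t^{k-1}(A_t^*)^{\otimes k}+O(\sigma)$.
\item If $k'=k=1$, the block is $(\Id-G_t^{1,1}H_t)F_t+O(\eps)$. Since
$G_t^{1,1}=\Pi_t^*L_t^*+O(\sigma)$, this is $A_t^*+O(\sigma)$.
\end{itemize}
Let $\mathcal A_t=\bigoplus_{k=1}^r\lambda_t^{k-1}(A_t^*)^{\otimes k}$.
Integrating along the segment and using \eqref{eq:consist}, we obtain
\[
|\delta_t-\mathcal A_t\delta_{t-1}|_{\eps'}
\leq C\sigma\,|\delta_{t-1}|_{\eps'}+C\omega ,
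\]
and likewise at all earlier times. The maps $\mathcal A_t$ preserve the levels,
so \eqref{eq:prod} gives $\|\mathcal A_{t:l}\|\leq M^rq_r^{\,t-l}$ in the
weighted norm.

Now fix $\sigma$ so small that the rate in Lemma~\ref{lem:pert} is at most
$(1+q_r)/2$. That lemma gives $|\delta_t|_{\eps'}\leq C\omega$. For small
$\eps$ this is at most $\sigma$, which closes the induction. We conclude that
$|\delta_t^{(k)}|\leq C(\eps/\sigma)^{r-k}\omega$, and \eqref{eq:omega}
finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
In (i), the change of coordinates replaces $\Pi_t$ by
$\dd\varphi_t\,\Pi_t\,\dd\varphi_t^\top$ and $A_{t:l}$ by
$\dd\varphi_t\,A_{t:l}\,(\dd\varphi_l)^{-1}$. It preserves regularity, and the
noise remains $O(\eps)$. So Theorem~\ref{thm:uniform} applies in both
coordinate systems, with the same $p$. The exact natural gradient is the same
in both, and the triangle inequality gives (i).

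Now put $e_t=s_t-x_t^*$. The preceding proof and \eqref{eq:near} give
$e_t=O(\eps)$ and $Z_t^{(2)}=\Pi_t^*+O(\omega)$. Hence
$G_t^{1,1}(Z_{t-1})=\Pi_t^*L_t^*+O(\omega)$. Linearizing level one of
\eqref{eq:Psi} yields
\[
e_t=A_t^*e_{t-1}+\Pi_t^*L_t^*v_t-N_t^*B_t^*w_t^*
+O\bigl(\omega\,(|e_{t-1}|+\eps_t)\bigr).
\]
Lemma~\ref{lem:pert}, with the original rate $\kappa$ of $\theta^*$, gives
(ii). If $\lambda=1$, then $\omega=O(\eps)$ and the remainder is $O(\eps^2)$.
Subtracting the recursion for $z_t$ gives the bound in (iii). The covariance
of $z_t$ follows by induction from \eqref{eq:joseph} and
$L_tR_tL_t^\top=j_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

We use a model whose Fisher metric is explicit. Put $\beta=\lambda\kappa$ and
$q=\lambda\kappa^2$. The assumption $p>1$ means that $q<1$. Take
\[
\lambda_t=\lambda,\qquad f_t(x)=x/\beta,\qquad R_t=1,\qquad\Pi_0=1-q .
\]
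Let $\psi(x)=\frac12(\tanh x)^{r-1}$. Define $h_t(x)=x$ for even $t$, and
$h_t(x)=\int_0^x\sqrt{1+\psi}$ for odd $t$. This model is regular, and
$\frac12\leq j_t\leq\frac32$. By \eqref{eq:Pi},
\begin{equation}\label{eq:scalar}
\Pi_{t,\tau}^{-1}=q\,\Pi_{t-1}^{-1}+\tau j_t,\qquad
A_t=\kappa\,\Pi_t/\Pi_{t-1}.
\end{equation}
So $(1-q)\Pi_t^{-1}\in[\frac12,\frac32]$ and $|A_{t:l}|\leq3\kappa^{t-l}$
along every trajectory. Thus (b) holds.

Let $x_0^*=s_0=0$. Choose an even $t$, and observations $y_l=0$ for $l<t$ and
$y_t=\eps$. Neither algorithm moves before time $t$, and
$Z_{t-1}=T_{t-1}(\theta^*)$ by \eqref{eq:fixed}. On any trajectory,
$x_{t-i}=\beta^ix_t$. So by \eqref{eq:scalar}, the estimate
$x(\tau)=x_t(\theta_t(\tau))$ solves
\[
\dot x=\frac{\eps-x}{b+\tau+\phi(x)},\quad x(0)=0,\qquad
b=\frac q{1-q},\qquad
\phi(x)=\sum_{\substack{0<i<t\\ i\text{ odd}}}q^i\psi(\beta^ix).
\]
We have $0\leq x\leq\eps$ and $0\leq\phi(x)\leq b$. Hence
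$x(\tau)\geq\eps\,(1-e^{-\tau/(2b+1)})$. Integrating the equation for
$\ln(\eps-x)$, and using $b/(b+1)=q$, gives
\begin{equation}\label{eq:gap}
(1-q)\eps-x(1)=q\eps\left(\exp\int_0^1
\frac{\phi(x(\tau))\,\dd\tau}{(b+\tau)\,(b+\tau+\phi(x(\tau)))}-1\right).
\end{equation}

For fixed $t$, the right side is $O(\eps^r)$ as $\eps\to0$. So the Taylor
polynomial of degree $r-1$ of $x(1)$ is $(1-q)\eps$. By
Theorem~\ref{thm:exact}, the filter of order $r$ returns $s_t=(1-q)\eps$, for
every even $t$ and every $\eps$.

We now bound \eqref{eq:gap} from below. We have $x(\tau)\geq c\eps$ for
$\tau\geq\frac12$, and $\tanh u\geq\tanh(1)\min(1,u)$ for $u\geq0$. Therefore
\[
s_t-x_t(\theta_t)\geq c\,\eps\sum_{\substack{0<i<t\\ i\text{ odd}}}
q^i\min(1,\beta^i\eps)^{r-1},
\]
with $c>0$ independent of $t$ and $\eps$.

If $r<p$, the term $i=1$ gives the lower bound $c\eps^r$. Otherwise $\beta>1$
and $q=\beta^{1-p}$, and we take $t>2+\ln(1/\eps)/\ln\beta$. If $r=p$, each
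term with $\beta^i\eps\leq1$ equals $\eps^{r-1}$, and there are at least
$c\ln(1/\eps)$ such terms. If $r>p$, the first term with $\beta^i\eps\geq1$ is
at least $c\eps^{p-1}$. In all three cases,
$s_t-x_t(\theta_t)\geq c\,\Omega_r(\eps)$. \qed

\appendix

\section{Appendix: Stability of the Linearized Filter}\label{sec:linear}

The criteria below belong to the linear theory; compare \cite{AM81,BGA17}. We
include a proof that covers fading memory and degenerating covariances.

Let $\lambda_t=\lambda$. Consider a trajectory along which $F_t,B_t,j_t$ are
bounded, and which is \emph{uniformly observable}: for some $n_0\geq1$ and
$c>0$,
\[
\sum_{i=l+1}^{l+n_0}F_{i:l}^\top\,j_i\,F_{i:l}\succeq c\Id\qquad(l\geq0).
\]
Write $\tilde F_t=\sqrt\lambda\,F_t$ and $\tilde A_t=\sqrt\lambda\,A_t$.

\begin{prop}
Such a trajectory is stable, with $\lambda\kappa^2<1$, in each of the following
cases.
\begin{enumerate}
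\item \emph{Controllability.} For all $t\geq n_0$,
$\sum_{i=t-n_0+1}^tF_{t:i}B_iB_i^\top F_{t:i}^\top\succeq c\Id$.
\item \emph{Hyperbolicity.} The $F_t$ are invertible, and there are
$\gamma\in(0,1)$ and projections $S_t$ with $F_tS_{t-1}=S_tF_t$ such that
\[
\|\tilde F_{t:l}S_l\|+\|\tilde F_{t:l}^{-1}(\Id-S_t)\|\leq C\gamma^{t-l}
\qquad(l\leq t).
\]
\item \emph{Fast fading.} We have $m=0$, the $F_t$ are invertible, and
$\|F_{t:l}^{-1}\|\leq C\beta^{t-l}$ with $\beta^2<\lambda$. Here one can take
$\kappa=\beta/\lambda$.
\end{enumerate}
The constants $M,\kappa$ depend only on the dimensions, on $\lambda$, on the
constants in these assumptions, and on bounds for $\Pi_0$ and $\Pi_0^{-1}$.
\end{prop}

For $\lambda=1$, the first two cases give the stability required in (a), for
every order $r$. In the third case, $p=\infty$ if $\beta\leq1$, as for a static
parameter, and $p=\ln\lambda/\ln\beta-1$ otherwise.

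\begin{proof}
The norm $\|\Pi_t\|$ is the maximum of $|\dd x_t(\zeta)|^2$ over vectors $\zeta$
of unit length for $J_t$. Let $t\geq n_0$ and $l=t-n_0$. For such $\zeta$ and
$l<i\leq t$, both $\dd w_i(\zeta)$ and $j_i^{1/2}\dd x_i(\zeta)$ are bounded, by
\eqref{eq:metric}. Also $\dd x_i(\zeta)=F_{i:l}\,\dd x_l(\zeta)+O(1)$.
Observability then bounds $\dd x_l(\zeta)$, and hence $\dd x_t(\zeta)$. For
$t<n_0$ use \eqref{eq:Pi}. So $\Pi_t$, $N_t$ and $A_t$ are bounded.

In case 3, \eqref{eq:Pi} gives
$\Pi_t^{-1}=\lambda^{-1}F_t^{-\top}\Pi_{t-1}^{-1}F_t^{-1}+j_t$. This is bounded
because $\beta^2<\lambda$. It also gives
$A_{t:l}=\lambda^{l-t}\,\Pi_tF_{t:l}^{-\top}\Pi_l^{-1}$, which proves the claim.

For the other cases, fix $t$ and a unit vector $u$. Put
$u_l=\tilde A_{t:l}^\top u$ and $\xi_l=u_{l-1}-\tilde F_l^\top u_l$. Summing
\eqref{eq:joseph} gives
\[
u_0^\top\Pi_0u_0+\sum_{l=1}^t
\bigl(|B_l^\top N_l^\top u_l|^2+|j_l^{1/2}\Pi_lu_l|^2\bigr)=u^\top\Pi_tu\leq C .
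\]
Since $N_l^\top=\Id-j_l\Pi_l$ and $u_{l-1}=\tilde F_l^\top N_l^\top u_l$, it
follows that
\begin{equation}\label{eq:energy}
|u_0|^2+\sum_{l=1}^t\bigl(|\xi_l|^2+|B_l^\top u_l|^2\bigr)\leq C .
\end{equation}

In case 1, let $n_0\leq l\leq t$. For $l-n_0<i\leq l$ we have
$u_i=\tilde F_{l:i}^\top u_l+O(\sum_{i<i'\leq l}|\xi_{i'}|)$. Controllability
gives
\[
|u_l|^2\leq C\sum_{l-n_0<i\leq l}\bigl(|\xi_i|^2+|B_i^\top u_i|^2\bigr).
\]
For $l<n_0$, we have $|u_l|\leq C|u_{\min(n_0,t)}|$.

In case 2, solve the relation defining $\xi_l$ in both directions:
\[
u_l=\tilde F_{t:l}^\top u+\sum_{i=l+1}^t\tilde F_{i-1:l}^\top\,\xi_i
=\tilde F_{l:0}^{-\top}u_0-\sum_{i=1}^l\tilde F_{l:i-1}^{-\top}\,\xi_i .
\]
Apply $S_l^\top$ to the first expression and $\Id-S_l^\top$ to the second. This
gives $|u_l|\leq C(\gamma^{t-l}+\gamma^l+\sum_i\gamma^{|i-l|}|\xi_i|)$.

In both cases, \eqref{eq:energy} and Young's convolution inequality give
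$\sum_l|u_l|^2\leq C$. Summing over $u$ in an orthonormal basis, we get
$\sum_{l\leq t}\|\tilde A_{t:l}\|^2\leq C$ for all $t$. We finish with Datko's
classical argument:
\[
(t-l+1)\,\|\tilde A_{t:l}\|^2
\leq\sum_{i=l}^t\|\tilde A_{t:i}\|^2\,\|\tilde A_{i:l}\|^2\leq C^2 .
\]
So all products of some fixed length have norm at most $\frac12$, and
$\tilde A_{t:l}$ decays exponentially. This is stability with
$\sqrt\lambda\,\kappa<1$.
\end{proof}

\end{document}
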